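# Finding a Global Minimizer on Every Analytic Sheet using Matrix Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $p$ be a nonconstant polynomial in $n$ variables, of degree at most $d$, with integer coefficients of at most $\tau$ bits. The matrix method of Hanzon and Jibetean finds a point in every connected component of the set $Z$ of global minimizers, but all these points may be singular. We give a deterministic algorithm that finds a point on every analytic sheet of $Z$, that is, on every maximal analytic continuation of a smooth piece of $Z$. For each irreducible component of the Zariski closure of $Z$, it also returns the dimension, the degree, a nonsingular minimizer and a membership test. It uses $\tau^{O(1)}(nd)^{O(n)}$ bit operations. No smoothness, boundedness or genericity is assumed. We also answer a question of Hanzon and Jibetean about minimizers of maximal norm.

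*Mathematics Subject Classification:* 90C23, 14Q30, 68W30.

*Keywords and Phrases:* Polynomial optimization, analytic sheets, irreducible components, nonsingular points, Gröbner basis, polynomial matrices, deterministic algorithms.

## 1 Introduction

Let $p\in\mathbf Z[x_1,\dots,x_n]$ be nonconstant, of degree at most $d\ge 2$, with coefficients of at most $\tau$ bits. Let $Z\subset\mathbf R^n$ be its set of global minimizers. Hanzon and Jibetean [10, Theorem 4.6] showed that an eigenvalue problem, obtained by perturbing $p$, yields a point in every connected component of $Z$. Such points may say little about $Z$. For $p=(x_2^2-x_1^3)^2$ the only minimizer found is the cusp, just as if the minimizer were unique.

We replace connected components by *sheets*, the maximal analytic continuations of smooth pieces of $Z$. Every connected component and every irreducible component carries at least one sheet, and may carry many. Our main result, Theorem 4.1, is a deterministic algorithm that finds a point on every sheet in $\tau^{O(1)}(nd)^{O(n)}$ bit operations. It also identifies the irreducible components of the Zariski closure $\bar Z$, with a minimizer on each that is a nonsingular point of $\bar Z$. Components are described by such a point and a membership test, not by generators of their ideals. Taking $p=\sum f_i^2$ gives the same results for real algebraic sets defined over $\mathbf Z$.

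One point per connected component can be found with $d^{O(n)}$ operations [2]; see also [9] for optimization. These methods do not control whether the points are singular. For the irreducible components, the best earlier bound known to us is $d^{O(n^2)}$, due to Roy and Vorobjov [18]. The probabilistic algorithm of Safey El Din, Yang and Zhi [19] is, in the singular case, doubly exponential in the complex dimension.

Even for computing $k=\dim Z$, the standard bound is $d^{O(k(n-k))}$ [14, 20], refined in [1]; see the account in [16]. Chistov [6] obtains a bound polynomial in $C(n)d^n$, where $C(n)$ depends only on $n$. Our bound has an exponent linear in $n$ and an explicit dependence on $n$. For the dimension alone, the older bounds remain at least as good when $k$ or $n-k$ is bounded. We know of no earlier algorithm aimed at sheets.

The closest approach is that of Harris, Hauenstein and Szanto [11]. They take limits of perturbed polar varieties, as in [1], and reach smooth points by maximizing a polynomial that vanishes on the singular locus. That polynomial comes from deflation and may have very large degree. We keep their strategy but use a barrier of degree $O(nd)$ whose coefficients depend on the perturbation parameter. It is an algebraic analogue of the Bergman kernel, and its existence rests on a theorem of Kollár [15].

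Our perturbation combines the one in [10] with a Cauchy matrix, as in [13]. To remove all random choices, we show how to find a point off a hypersurface by repeatedly moving away from nearby zeros. The use of real sampling to make complex computations deterministic goes back to Chistov [5].

Section 2 collects the tools. Section 3 constructs the perturbation and the barrier, and Section 4 contains the algorithm. Section 5 gives examples and settles the question left open in [10, Section 5]. Section 6 concludes.

## 2 Sheets, hypersurfaces and finite maps

### 2.1 Preliminary notions

Assume $Z\ne\emptyset$ and let $p^*$ be the minimum. A *patch* is the germ, at some point, of a real analytic submanifold of $\mathbf R^n$ contained in $Z$. The germs of one submanifold at its various points are declared to form an open set. Paths in the resulting space of patches are analytic continuations. A *sheet* is a connected component of this space containing a patch that is the whole germ of $Z$ at some point.

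All patches of a sheet have the same dimension and the same Zariski closure. The points where $Z$ is an analytic manifold are dense in $Z$, so every connected component of $Z$ carries a sheet. Every irreducible component $W$ of $\bar Z\subset\mathbf C^n$ is the Zariski closure of a sheet. Indeed, $Z\cap W$ is Zariski dense in $W$, so it contains a nonsingular point of $\bar Z$, and near that point $Z$ is a manifold of dimension $\dim W$. Other sheets may lie in the singular locus of $\bar Z$, as does the handle of the Whitney umbrella.

A quantity is *moderate* if it has a bound $\tau^{O(1)}(nd)^{O(n)}$ that is known in advance. A computation is *fast* if it is deterministic and takes a moderate number of bit operations. Algebraic points are given by univariate representations with an isolated root. On data of moderate size, linear algebra and root isolation are fast. So are interpolation and absolute factorization in a bounded number of variables [4].

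**Theorem 2.1** ([2, Chapters 12–14]) *Consider a system of moderately many equations and boundedly many inequalities, of degree $O(nd)$ in $O(n)$ real variables.*

*a. If the coefficients are integers of moderate bit size, a point in every connected component of the solution set can be computed fast.*

*b. Suppose the coefficients lie in $\mathbf Z[t]$ and have moderate degree and bit size. One can compute fast finitely many germs of semi-algebraic curves $x_i(t)$ that meet every connected component for all sufficiently small $t>0$. One can also compute fast the limits of the bounded ones as $t\downarrow0$.*

*c. One can decide fast whether $p$ has a minimum, and compute it.*

Part b is the algorithm of part a, run over the ordered ring $\mathbf Z[t]$ and followed by the limit computation of [2, §12.5].

### 2.2 Avoiding a hypersurface

For $\Delta\in\mathbf Q[v_1,\dots,v_m,t^{\pm1}]$, let $\Delta_0\in\mathbf Q[v]$ be the coefficient of the lowest power of $t$. We call $\Delta$ *accessible* if $m$, the degree, and the bit size of the coefficients over a common denominator are moderate, and the following tasks are fast on inputs of moderate size.

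- (A1) Evaluate $\Delta$ at an algebraic point.
- (A2) Given an integer point $b$ and rationals $r,t>0$, find a complex zero of $\Delta(\cdot,t)$ within distance $r$ of $b$, or report that there is none. Here $t$ may be required to lie below a threshold of moderate bit size.

An accessible polynomial may have too many terms to be written down. Products of moderately many accessible polynomials are accessible.

We say that $\Delta$ *has witnesses* if, for $t$ as in (A2), its zero set is a projection of the complex solution set of a system as in Theorem 2.1. Then (A2) holds by part a of that theorem.

**Lemma 2.2** *Let $\Delta$ be accessible, of degree at most $T\ge2$ in $v$. Suppose a point $b$ of the box $\{0,\dots,T\}^m$ with $\Delta(b,\cdot)\neq0$ is given. Then a point of the box where $\Delta_0\ne0$ can be computed fast.*

**Proof**
Clear denominators and write $\Delta=t^a(\Delta_0+t\Delta_1+\cdots)$. Take a moderate $\beta$ with $\sum_j|\Delta_j|\le2^\beta$ on the box. Put $r=2^{-5T(m+1)-1}$ and choose a moderate integer
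$$K>\beta+1+T\log_2(1+mT/r),$$
large enough for (A2) to apply at $t=2^{-K}$. Let $\delta(v)=2^{Ka}\Delta(v,2^{-K})$. We only compare values of $\delta$, so $a$ need not be known. At the given point, $\delta(b)\ne0$.

By Lagrange interpolation, a polynomial $\phi$ of degree at most $T$ satisfies
$$|\phi(z)|\le 2^{5T}\max_{j=0,\dots,T}|\phi(j)|\qquad(|z|\le2T).$$

Suppose (A2) returns a zero $b+w$ of $\delta$ with $|w|\le r$. Then $\phi(s)=\delta(b+sw/r)$ vanishes at $s=r$, and the Schwarz lemma gives $|\phi(0)|\le r\max_{|s|=1}|\phi(s)|$. Hence at one of the points $b+jw/r$, $0\le j\le T$, we have $|\delta|\ge2^{-5T}|\delta(b)|/r$.

Replace the coordinates of this point, one at a time, by the integer in $\{0,\dots,T\}$ that maximizes $|\delta|$. Each replacement loses a factor of at most $2^{5T}$. We reach a point of the box where $|\delta|\ge2|\delta(b)|$, and make it the new $b$. The nonzero values of $|\delta|$ on the box have logarithms of moderate absolute value, so there are only moderately many rounds.

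At the end, $\delta$ has no zero within distance $r$ of $b$. Let $b^\circ$ be a point of the box with $\Delta_0(b^\circ)\ne0$, so that $|\delta(b^\circ)|\ge1/2$. Factoring $\delta$ on the line through $b$ and $b^\circ$ gives $|\delta(b^\circ)|\le(1+mT/r)^T|\delta(b)|$. Thus $|\delta(b)|>2^{\beta-K}$, which is impossible if $\Delta_0(b)=0$. □

### 2.3 Detecting ramification

Let $B$ be a smooth complex projective variety. Let $\pi:S\to B$ be finite and surjective, with $S$ normal and irreducible. Let $\rho:Y\to S$ be a resolution of singularities, and put $f=\pi\rho$ and $\mathcal M=f_*\omega_Y$.

**Theorem 2.3** (Grauert–Riemenschneider, Kollár; [15], [17, §1.8 and §4.3]) *We have $R^if_*\omega_Y=0$ for $i>0$. If $\mathcal H$ is very ample on $B$, then $\mathcal M\otimes\mathcal H^{\otimes(\dim B+1)}$ is generated by global sections.*

**Lemma 2.4** *Let $\beta$ generate $\omega_B$ on an open set $B'$. Let $\varphi_1,\dots,\varphi_m$ be rational functions on $S$ such that the forms $\varphi_i\beta$ generate $\mathcal M$ on $B'$. Suppose $s_0\in\pi^{-1}(B')$ is the limit of a sequence of points where $\pi$ is étale, and the $\varphi_i$ are bounded on this sequence. Then $\pi$ is étale at $s_0$.*

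**Proof**
The $\varphi_i$ are regular wherever $\pi$ is étale. Let $B^\circ\subset B'$ be a dense open set over which $f$ is finite and étale. By hypothesis, the closure of the graph of $(\varphi_i)$ over $\pi^{-1}(B^\circ)$ contains a point above $s_0$. So there is an arc
$$\tilde\gamma:D=\operatorname{Spec}\mathbf C[[\varepsilon]]\to S$$
centered at $s_0$, with generic point over $B^\circ$, along which every $\varphi_i$ is regular. Put $\gamma=\pi\tilde\gamma$. Evaluation along $\tilde\gamma$ defines an element of $\operatorname{Hom}(\gamma^*\mathcal M,\mathcal O_D)$.

Grothendieck duality [12] and Theorem 2.3 give $Rf_*\mathcal O_Y\cong R\mathcal Hom(\mathcal M,\mathcal O_B)$ on $B'$. Since $B$ is smooth, $\mathcal M$ is a perfect complex. Pulling back by $\gamma$ and applying the base change map, we get
$$\operatorname{Hom}(\gamma^*\mathcal M,\mathcal O_D)=H^0(L\gamma^*Rf_*\mathcal O_Y)\longrightarrow H^0(Y\times_BD,\mathcal O).$$
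Over the generic point of $D$, duality is the trace pairing. The image of our evaluation map is therefore a regular function $\chi$ that equals $1$ at $\tilde\gamma$ and $0$ at every other geometric point of the generic fiber.

The fiber $\rho^{-1}(s_0)$ is projective, and it is connected because $S$ is normal. So $\chi$ is constant on it. Any point of the generic fiber that specializes to $s_0$ in $S$ specializes into $\rho^{-1}(s_0)$ in $Y$. Hence $\tilde\gamma$ is the only such point, and the local degree of $\pi$ at $s_0$ is one. A finite map of degree one onto a manifold is an isomorphism. □

## 3 Construction of an auxiliary polynomial and a barrier

Choose a set $I$ of $k<n$ coordinates and write $x=(u,y)$, where $u$ consists of the coordinates in $I$. Put $c=n-k$ and $N=d^c$. We treat $u$ as a parameter and perturb $p$ in $y$:
$$q_\lambda=p+\lambda\sum_{i=1}^c\Big(\frac{y_i^{d+1}}{d+1}-a_i(u)y_i\Big),\qquad a_i(u)=\frac1i+\sum_{j=1}^k\frac{u_j^d}{i+j}.$$
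The first order conditions in $y$ are
$$F_i=y_i^d-a_i(u)+\lambda^{-1}\frac{\partial p}{\partial y_i}=0,\qquad i=1,\dots,c.$$
Let $J=\det(\partial F/\partial y)$, and let $X_\lambda\subset\mathbf P^n$ be defined by the homogenized $F_i$.

**Proposition 3.1** *The quotient $\mathbf Q[\lambda^{-1},u,y]/(F)$ is free over $\mathbf Q[\lambda^{-1},u]$, with basis the monomials $y^\alpha$, $0\le\alpha_i<d$. Reduction to this basis does not raise the total degree in $x$. The variety $X_\lambda$ is a complete intersection, finite over the space $\mathbf P^k$ of $u$. For all but finitely many $\lambda$ it is smooth and has $N$ distinct points over $u=0$.*

**Proof**
Order monomials by total degree and then by degree in $y$. The leading terms $y_i^d$ are pairwise coprime, so the $F_i$ form a Gröbner basis. With $u_0$ the homogenizing variable, there is no projective solution having $u_0=\dots=u_k=0$. This gives finiteness.

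The last two properties are open in $1/\lambda$, so we check them at $1/\lambda=0$. There the equations say that the vector of $d$th powers of the homogeneous coordinates is annihilated by a $c\times(n+1)$ matrix. This matrix consists of an identity block and the negative of the Cauchy matrix $(1/(i+j))$. Any $c$ of its columns are independent. So at least $c+1$ coordinates are nonzero, and the Jacobian has rank $c$. Over $u=0$ the equations are $y_i^d=1/i$. □

As in [10], let $A_f$ be the matrix of multiplication by a polynomial $f$. The *norm* $\operatorname{Nm}f=\det A_f$ is the product of the values of $f$ at the $N$ solutions $y$. If $f$ has degree $O(nd)$ and moderate coefficients, then $\operatorname{Nm}f$ is accessible, with witnesses given by $F=f=0$. The same holds for polynomials $f(u,y,y')$ on pairs of solutions.

Call $b$ *unramified* if $(\operatorname{Nm}J)_0(b)\ne0$. Then the solutions form an unramified covering for $u$ near $b$ and small $\lambda\neq0$. They are therefore given by $N$ convergent series, the *branches*. Each is a series in $\lambda^{1/e}$ for some $e\le N$, with finitely many negative powers and with coefficients holomorphic near $b$.

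On each branch, the order of $f$ at $u=b$ is at least its order at generic $u$. Summing over the branches gives the following principle, which also holds for pairs:

> (1) If $b$ is unramified and $(\operatorname{Nm}f)_0(b)\ne0$, then at $b$ the function $f$ has its generic order on every branch.

In particular this applies to $J$. So the coefficients of a quotient $g/J$ are holomorphic near $b$ too.

**Lemma 3.2** *Let $\Sigma$ be a sheet of dimension $k$. For some choice of $I$ there is a branch whose coefficients are real for real $u$, which has no negative powers, and whose constant term parametrizes patches of $\Sigma$.*

**Proof**
Take a patch of $\Sigma$ that is the whole germ of $Z$. Choose $I$ so that locally $Z$ is a graph $y=\eta(u)$. Let $\Omega$ be a small real ball around an unramified point of its domain. There is a closed ball in $\mathbf R^c$ on which, for every $u\in\Omega$, the only minimizer of $p(u,\cdot)$ is the interior point $\eta(u)$.

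The minimizers of $q_\lambda(u,\cdot)$ on this ball tend to $\eta(u)$ as $\lambda\downarrow0$, so they solve $F=0$. Thus, for each $u\in\Omega$, some branch is real along a sequence $\lambda\downarrow0$ and tends to $\eta(u)$. At this $u$ its coefficients are real, those of negative index vanish, and the constant term is $\eta(u)$. One branch has these properties on a set of positive measure, and hence on all of $\Omega$. □

For the rest of this section let $k\ge1$. Fix $e\le N$ and substitute $\lambda=t^e$. For a rational function $\varphi$, let $\nu(\varphi)$ be the least generic $t$-order of $\varphi$ on the branches. Equivalently, it is the least value of $\varphi$ under the valuations extending the $t$-adic valuation of $\mathbf C(u,t)$.

Put $\sigma=c(d-1)+1$. Let $E$ be the rational span of the monomials $u^\gamma y^\alpha$ of total degree at most $\sigma$ with all $\alpha_i<d$. Define
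$$L=\{g\in E\otimes\mathbf Q(t):\ \nu(g/J)>-1\}.$$
This is a module over the ring of rational functions regular at $t=0$. Lemma 4.2 will provide generators $g_1,\dots,g_r\in E\otimes\mathbf Q[t^{\pm1}]$. The corresponding module over $\mathbf C$ is stable under all automorphisms of $\mathbf C$, so it has the same generators. Our *barrier* is
$$\Phi=u_1^2+\dots+u_k^2+\sum_{i=1}^r(g_i/J)^2.$$

The generic $X_\lambda$ is a smooth complete intersection of positive dimension, so it is geometrically irreducible. Let $\pi:S\to B=\mathbf P^k\times\mathbf P^1$ be the normalization of the $(u,t)$-space in its function field. The variety $S$ is defined over $\mathbf R$, and for small $t\ne0$ its fiber is $X_{t^e}$.

Let $U$ be the set of real points of $S$ with $t=0$ and $u$ finite at which $\pi$ is étale. It is a real analytic manifold with local coordinates $u$.

Take $I$ and $e$ from Lemma 3.2. The branch found there is a holomorphic section of $\pi$ for $t\ne0$. It extends to $t=0$ because $\pi$ is finite. Since $S$ is normal, hence locally irreducible, $\pi$ is étale along this section. So the branch determines an open subset of $U$. Let $U_0$ be the connected component of $U$ containing it.

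**Proposition 3.3** *The functions $y$ and $\Phi$ are analytic near $U_0$ in $S$. The map $(u,y)$ sends the germs of $U_0$ to patches of $\Sigma$. The sublevel sets of $\Phi$ on $U_0$ are compact.*

**Proof**
Near a point of $U$, the functions $(u,t)$ are coordinates on $S$. For small $t\ne0$ the variety $X_{t^e}$ is smooth, so $J\ne0$ at these étale points. Hence $y$ and the $g_i/J$ have Laurent expansions in $t$, with coefficients analytic on $U$.

For $g_i/J$ there are no negative powers, since the exponents are integers greater than $-1$. For $y$ the coefficients of negative index vanish on an open subset of $U_0$, hence on $U_0$. In the same way $p(u,y)=p^*$ on $U_0$. As $U_0$ is connected, all its germs give patches of $\Sigma$.

Apply Theorem 2.3 with $\mathcal H=\mathcal O(1,1)$. Over $\mathbf C^k\times\mathbf C$, the sheaf $\mathcal M$ is generated by forms $\varphi\,du\wedge dt$ with poles of order at most $k+2$ at infinity. We claim that each such $\varphi$ is $g/J$ for some $g$ in the complexification of $L$.

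On the generic fiber $X$, the form $\varphi\,du$ is a section of $\omega_X(k+2)$. By adjunction, the divisor of $du/J$ is $cd-n-1$ times the hyperplane at infinity. So $\varphi J$ is a section of
$$\mathcal O_X(cd-n+k+1)=\mathcal O_X(\sigma).$$
Complete intersections of positive dimension are projectively normal. Together with Proposition 3.1, this gives $\varphi=g/J$ with $g\in E\otimes\mathbf C(t)$.

Next consider a component of $\{t=0\}$ in $Y$ that dominates $\mathbf P^k$ and has multiplicity $m$. Along it, $du\wedge dt$ vanishes to order $m-1$. The corresponding $t$-order of $\varphi$ is therefore at least $(1-m)/m>-1$. This proves the claim.

Now take a sequence in $U_0$ on which $\Phi$ is bounded. Its $u$-coordinates are bounded, so a subsequence converges to a real point $s_0$ of $S$ with $t=0$ and $u$ finite. By the claim, the generators $\varphi$ of $\mathcal M$ are bounded on the sequence. Lemma 2.4 gives $s_0\in U$. Since $U_0$ is closed in $U$, we have $s_0\in U_0$. □

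Let $\mathrm{Cr}_t$ be the set of real solutions of $F=0$, $J\ne0$, at which $\Phi$ is critical on $X_{t^e}$. The critical point equations are $J^4\,\partial\Phi/\partial u_i=0$, with derivatives taken along $X_{t^e}$. They have degree $O(nd)$.

Apply Theorem 2.1b to $\mathrm{Cr}_t$. Let $\Xi\subset\mathbf R^k$ consist of the $u$-coordinates of the limits obtained.

**Proposition 3.4** *The set $\Xi$ contains the $u$-coordinate of a point of $U_0$.*

**Proof**
Let $m$ be the minimum of $\Phi$ on $U_0$, and let $C=\{\Phi\le m+2\}\cap U_0$. This set is compact. Lifting the lines $t\mapsto(u,t)$ gives, for small $t>0$, local diffeomorphisms $\iota_t$ from a neighborhood of $C$ to the real points of $X_{t^e}$ where $J\ne0$. They preserve $u$. On $C$, the functions $y\circ\iota_t$ are uniformly bounded and $\Phi\circ\iota_t\to\Phi$ uniformly.

For small $t$, the set $C_t$ of minimizers of $\Phi\circ\iota_t$ on $C$ thus lies in the interior of $C$. Its image $\iota_t(C_t)$ consists of critical points. It is compact, and it is open in the corresponding level set of $\Phi$. Since $\Phi$ is constant on each connected component of $\mathrm{Cr}_t$, this image contains a whole component.

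Hence one of the curves $x_i(t)$ lies in $\iota_t(C)$ for a sequence $t\downarrow0$. Being semi-algebraic, this curve has a finite limit. The $u$-coordinate of the limit belongs to the compact set $u(C)$. □

## 4 Computing the minimizers

**Theorem 4.1** *Let $p\in\mathbf Z[x_1,\dots,x_n]$ be nonconstant, of degree at most $d\ge2$, with coefficients of at most $\tau$ bits. There is a deterministic algorithm, using $\tau^{O(1)}(nd)^{O(n)}$ bit operations, that decides whether $p$ has a minimum. If so, it returns $p^*$ and a finite list of minimizers, each with a patch through it and the dimension of that patch. The following statements hold.*

*(i) Every sheet of $Z$ contains a listed patch.*

*(ii) If the Zariski closure of a listed patch is an irreducible component of $\bar Z$, then the listed point is a nonsingular point of $\bar Z$. Every irreducible component arises in this way.*

*(iii) The algorithm identifies the points in (ii), groups them by irreducible component, and gives the dimension and degree of each component. Whether a given algebraic point lies on a given component can be decided deterministically, in time polynomial in the size of the point and the bound above.*

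The proof is given at the end of this section, after the three subroutines it needs.

### 4.1 Computing the barrier

**Lemma 4.2** *Generators of $L$ in $E\otimes\mathbf Q[t^{\pm1}]$ can be computed fast.*

**Proof**
For an element $\psi$ of the quotient algebra, let $\nu'(\psi)$ be the least $t$-order of its coordinates in the basis $y^\alpha$. There is a moderate integer $H\ge1$ such that
$$|\nu(\psi)-\nu'(\psi)|\le H,\qquad|\nu(\psi/J)-\nu'(\psi)|\le H. \tag{2}$$
This holds both for generic $u$ and at every unramified point.

To see it, note that the values of $y^\alpha$ and of $J$ are eigenvalues of matrices polynomial in $1/t$ of moderate degree. So their orders have a moderate lower bound. Let $Q$ be the square matrix of values of the $y^\alpha$ on the branches. Both $\operatorname{Nm}J$ and $(\det Q)^2$, the determinant of the trace form, are nonzero polynomials in $1/t$. They therefore have order at most $0$. Hence the orders of $1/J$ and of the entries of $Q^{-1}$ also have a moderate lower bound, and (2) follows.

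Let $E_H=\sum_{|j|\le H}t^jE$. By (2), $L\cap E_H$ generates $L$. For an unramified integer point $b$, let $L(b)$ be the space of $g\in E_H$ such that $g/J$ has order greater than $-1$ on all branches at $u=b$. It contains $L\cap E_H$.

We first compute $L(b)$. Let $\theta=t\,d/dt$, and let $\mathcal P(\theta)=\prod(\theta-\kappa)$, the product being over the rationals $\kappa\in(-1,2H]$ with denominator at most $N$. If $g\in L(b)$, then $\mathcal P(\theta)(g/J)$ has order greater than $2H$ on every branch. Otherwise it has order at most $-1$ on some branch. By (2),
$$g\in L(b)\iff\nu'\big(\mathcal P(\theta)(g/J)\big)\ge H\ \text{ at }u=b.$$
The derivatives $\theta y_i$ are found by differentiating $F=0$. So the coordinates of $\theta^j(g/J)$ have denominator $(\operatorname{Nm}J)^{j+1}$ and numerators of moderate size. The condition is thus a rational linear system of moderate size in the coefficients of $g$.

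Next, given $g\in E_H$, we find a point that tests whether $g\in L$. Put $K=N+1$, replace $t$ by $t^K$ in $F$, $J$ and $g$, and let $f=tJ+t^Kg$. Consider a branch on which $g/J$ originally had order $\kappa$. On it, $f/J$ has order $1$ if $\kappa>-1$, and order $K(\kappa+1)\le0$ otherwise. In particular $\operatorname{Nm}J\cdot\operatorname{Nm}f$ does not vanish identically at $u=0$. Lemma 2.2, applied to this product, gives an unramified point $b_g$. By (1), $g\in L$ if and only if $g\in L(b_g)$.

Start with the space $E_H$ and test a basis. If some basis element $g$ fails, intersect the current space with $L(b_g)$ and repeat. The dimension drops each time, and the process ends with $L\cap E_H$. All the points $b_g$ lie in one box, whose size depends only on $n$ and $d$. So the sizes of the data remain moderate throughout. □

### 4.2 The limit variety

Now let $k\ge0$. Let $X_0=X_0^I\subset\mathbf P^n$ be the limit of $X_\lambda$ as $\lambda\to0$. It has pure dimension $k$ and degree at most $N$.

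Let $R(h;\lambda)$ be the resultant of the homogenized $F_i$ and $k+1$ linear forms $h=(h_0,\dots,h_k)$. Its lowest coefficient is a product of powers of the Chow forms of the components of $X_0$ [8].

The polynomial $R$ is accessible. Its degree and coefficients are moderate, and Macaulay's formula, in the form given in [3], provides (A1). For (A2), note that $h$ is within distance $r$ of a zero exactly when some unit vector $x$ in the cone over $X_\lambda$ has $|h(x)|\le r$. In that case $h-h(x)\bar x^{T}$ is such a zero. Theorem 2.1a finds $x$.

Starting from $h=(u_0,\dots,u_k)$, Lemma 2.2 yields integer forms $h$ with no common zero on $X_0$. Fix them, and complete them to a basis by forms $w_1,\dots,w_c$. For $1\le j\le8nd^{2n}$ put
$$z_j=w_1+jw_2+\dots+j^{c-1}w_c,\qquad\Pi_j=(h,z_j).$$
We identify projective varieties with their cones, and affine points $x$ with the vectors $(1,x)$. The cone $X_0$ has at most $N$ points over each value of $h$. Hence:

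> (3) Given $x$, all but $nN$ values of $j$ have this property: for every component $V$ of $X_0$, $\Pi_j(x)\in\Pi_j(V)$ only if $x\in V$.

Define
$$P_j(v,z;\lambda)=R(h;\lambda)\prod\big(z-z_j(x)\big),$$
the product being over the $N$ points $x$ of the cone $X_\lambda$ with $h(x)=v$, counted with multiplicity. This is a form of degree $N$ in $(v,z)$. For $v_0=1$ it equals
$$\pm R(h_1-v_1h_0,\dots,h_k-v_kh_0,\ zh_0-z_j;\ \lambda).$$
It has witnesses and is accessible. In its lowest coefficient $P_{j,0}$, the coefficient of $z^N$ is a nonzero constant. The irreducible factors of $P_{j,0}$ are the equations of the hypersurfaces $\Pi_j(V)$. We write $e_z$ for the unit vector in the $z$ direction.

**Lemma 4.3** *Let $x$ be an algebraic point lying on exactly one component $V$ of $X_0$. One can compute $\deg V$, and decide whether an algebraic point $x'$ lies on $V$, deterministically in time polynomial in $\tau$, $(nd)^n$ and the sizes of the points.*

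**Proof**
We first find a plane on which every irreducible factor of $P_{j,0}$ stays irreducible. For $k=0$ the factors are linear, so assume $k\ge1$.

Let $P(v;t)$ be any accessible form of degree $\delta$ with witnesses, and let $P_0(b)\ne0$. Put $K=\delta^2+1$ and
$$P^\sharp(v;t)=\operatorname{Res}_s\big(P(v+sb;t^K),\ P(v+(s+tv_0)b;t^K)\big).$$
This is again an accessible form with witnesses: take one witness for each argument of the resultant.

Let $s_1,\dots,s_\delta$ be the roots of $P_0(v+sb)$. After division by a constant and a power of $t$, the form $P^\sharp$ is congruent modulo $t^K$ to
$$\prod_{i,i'}(s_i-s_{i'}+tv_0).$$
So $P^\sharp(v;\cdot)\ne0$ whenever $v_0\ne0$. Moreover, $P^\sharp_0$ is, up to a constant, a power of $v_0$ times the product of those differences $s_i-s_{i'}$ that do not vanish identically. Thus, if $P_0^\sharp(v)\ne0$, the line through $b$ and $v$ is transversal to the reduced hypersurface $P_0=0$.

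Apply this to $P_j$ with $b=e_z$. The result does not depend on $z$. The reduced hypersurface $P_{j,0}=0$ is an unramified covering of the complement of $G=\{(P_j^\sharp)_0=0\}$ in $\mathbf P^k$. Lemma 2.2 gives a point $b_1\notin G$.

Apply the construction again, to $P_j^\sharp$ with $b=b_1$. Lemma 2.2 now gives $b_2$ such that the line $b_1b_2$ is transversal to $G$. An extra linear factor keeps $b_2$ from being a multiple of $b_1$. By Zariski's theorem [7, Chapter 4], the fundamental group of the complement of $G$ in such a line maps onto that of its complement in $\mathbf P^k$. Connected coverings therefore stay connected over the line. So every irreducible factor of $P_{j,0}$ stays irreducible on the span of $e_z,b_1,b_2$.

Now restrict $P_{j,0}$ to the span of $e_z,b_1,b_2,\Pi_j(x),\Pi_j(x')$. This polynomial in five variables is obtained by interpolation, and we factor it absolutely. Its irreducible factors are the restrictions of those of $P_{j,0}$.

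By (3), for all but $2nN$ values of $j$, exactly one factor vanishes at $\Pi_j(x)$, and this factor vanishes at $\Pi_j(x')$ if and only if $x'\in V$. For all but $nN^2$ further values, $\Pi_j$ is birational on $V$, so this factor has degree $\deg V$. A majority vote over $j$ gives both answers. □

### 4.3 Good points

Put $K=d^{2n}+1$ and $\lambda=t^K$. For a fixed $I$, let $\Delta(u,t)$ be the product of the norms of the following functions:

- $J$, all $t+y_i$, and all $t+\partial p/\partial x_i$;
- all $t+y_i-y_i'$, on pairs of solutions;
- $f_{I',j}(x)=P_j^{I'}\big(\Pi_j^{I'}(x)+te_z;\lambda\big)$, for every coordinate set $I'$ and every $j$.

The norms of the last kind are accessible too. A witness consists of a solution $x$ of $F=0$ together with a witness for $P_j^{I'}$. To evaluate the norm, we solve $F=0$ and multiply the values of $P_j^{I'}$, one Galois orbit at a time. So $\Delta$ is accessible.

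Let $\psi$ be a Puiseux series in $\lambda$ whose exponents have denominators at most $d^{2n}$. Then $t+\psi$ has $t$-order $1$ if $\psi\to0$, and the same order as $\psi$ otherwise. Up to a factor depending only on $\lambda$, each $f_{I',j}$ is a product of such expressions, namely $t+z_j(x)-z_j(x')$. It follows that $\Delta(0,\cdot)\ne0$.

Call $u$ *good* if $\Delta_0(u)\ne0$. Lemma 2.2 gives a good integer point.

**Lemma 4.4** *Over a neighborhood of a good point $u$, the affine part of $X_0$ is a disjoint union of graphs of holomorphic functions. Let $x$ be one of its points over $u$, and let $V$ be the component of $X_0$ through $x$.*

*(i) If $\nabla p(x)=0$, then $p$ is constant on $V$.*

*(ii) If $x$ lies on a component $V'$ of some $X_0^{I'}$, then $V\subset V'$.*

**Proof**
We apply (1) to each function in the list. The functions $t+y_i$ show that every branch is either bounded near $u$ or tends to infinity uniformly near $u$. The functions $t+y_i-y_i'$ show that two bounded branches with the same limit at $u$ have the same limit near $u$. This proves the first assertion. The functions $t+\partial p/\partial x_i$ show that if $\nabla p(x)=0$, then $\nabla p$ vanishes on the whole graph through $x$. This proves (i).

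For (ii), use the forms attached to $I'$. On a branch tending to $x$, the order of $f_{I',j}$ is a constant plus the multiplicity of $z_j(x)$ as a root of $P_{j,0}(h(x),\cdot)$. By (1), this multiplicity has at $x$ its generic value on $V$.

The contribution of each irreducible factor to the multiplicity is upper semicontinuous. So each contribution has its generic value at $x$. Hence a factor vanishing at $\Pi_j(x)$ vanishes on $\Pi_j(V)$. If $x\in V'$, we get $\Pi_j(V)\subset\Pi_j(V')$ for all $j$, and (3) gives $V\subset V'$. □

### 4.4 The algorithm

**Algorithm 4.5** *The following procedure produces the output of Theorem 4.1.*

*Step 1.* Decide whether $p$ has a minimum. If not, stop. Otherwise compute $p^*$.

*Step 2.* For every $I$, compute the forms $h$. Then, for every $I$, compute a good integer point $b$.

*Step 3.* For every $I\ne\emptyset$ and every $e\le N$, compute $\Phi$ and $\Xi$. For $I=\emptyset$, let $\Xi$ consist of the single point of $\mathbf R^0$.

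*Step 4.* For each $\xi\in\Xi$, compute the polynomial $\Delta_0(\xi+s(b-\xi))$, which is nonzero at $s=1$. Choose a rational $s_0>0$ such that it has no root in $(0,s_0]$. Put $u=\xi+s_0(b-\xi)$.

*Step 5.* Compute the finite limits $x$ of the solutions of $F=0$ over $u$. List those that are real and satisfy $p(x)=p^*$. The patch attached to $x$ is the germ of $X_0^I\cap\mathbf R^n$ at $x$. Let $V_x$ be the component of $X_0^I$ through $x$.

*Step 6.* Compute $\deg V_x$, and decide whether $x'\in V_x$, for all listed $x$ and $x'$. Mark $x$ if it lies on no $V_{x'}$ of dimension greater than $\dim V_x$. Put two marked points $x,x'$ in the same group if $x'\in V_x$.

**Proof of Theorem 4.1**
We begin with the cost. Steps 1, 2, 3 and 6 are fast by Theorem 2.1 and Lemmas 2.2, 4.2 and 4.3. Step 4 is interpolation in $(s,t)$ followed by root isolation. In Step 5 the limits are read from the lowest coefficients of the characteristic polynomials of the matrices $A_\ell$, for linear forms $\ell$ in $y$, as in [10] and [2, §12.5]. Each step is run moderately many times, and the number of steps is fixed. So the total cost is moderate.

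Let $x$ be listed. By Lemma 4.4, $X_0^I$ is a holomorphic graph near $x$. It is invariant under conjugation, so its real points near $x$ form a manifold of dimension $|I|$, Zariski dense in $V_x$. Since $x$ is a minimizer, $\nabla p(x)=0$, and so $p=p^*$ on the affine part of $V_x$. Thus the attached germ is a patch, and this affine part lies in $\bar Z$.

(i) Let $\Sigma$ be a sheet. If it has dimension $0$, Lemma 3.2 shows that its point is listed for $I=\emptyset$.

Otherwise take $I$ and $e$ from Lemma 3.2. By Propositions 3.3 and 3.4, some $\xi\in\Xi$ has a neighborhood over which a patch of $\Sigma$ is a graph contained in $X_0^I$. All the points $\xi+s(b-\xi)$ with $0<s\le s_0$ are good. By Lemma 4.4, this graph continues analytically over them. It stays real, and $p=p^*$ on it. The patch reached at $s=s_0$ belongs to $\Sigma$ and is listed.

(ii) Every irreducible component of $\bar Z$ is the Zariski closure of a sheet. By (i), it is the affine part of $V_x$ for some listed $x$. For any such $x$, the variety $V_x$ is smooth at $x$. If $x$ lay on a different irreducible component, given by $V_{x'}$, then Lemma 4.4(ii) would give $V_x\subset V_{x'}$, which is impossible. So $x$ is a nonsingular point of $\bar Z$.

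(iii) By Lemma 4.4(ii), $x\in V_{x'}$ is equivalent to $V_x\subset V_{x'}$. Hence $x$ is marked exactly when $V_x$ gives an irreducible component of $\bar Z$, and the groups correspond to these components. The dimension is $|I|$. The degree and the membership test come from Lemma 4.3. □

## 5 Examples

**Example 5.1** Let $p=(x_2^2-x_1^3)^2$. Then $Z$ is the curve $(s^2,s^3)$. It has two sheets, $s>0$ and $s<0$.

The method of [10] takes limits of critical points of $p+\lambda\|x\|^{2m}$, where $\|x\|^{2m}=\sum x_i^{2m}$. A limit at a nonsingular point of $Z$ must be a critical point of $s^{4m}+s^{6m}$, and there is none with $s\ne0$. So the origin is the only minimizer found. Algorithm 4.5 lists a nonsingular point on each of the two sheets, and reports one irreducible component, of dimension $1$ and degree $3$.

**Example 5.2** In Theorem 4.1, sheets cannot be replaced by connected components of the nonsingular locus. Let $n=2k+1$, with variables $u,v\in\mathbf R^k$ and $w\in\mathbf R$, and take the quartic
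$$p=(u\cdot v-w)^2+\sum_{i=1}^kv_i^2(v_i-w)^2.$$
Then $Z$ is the union of $\Lambda=\{v=0,\ w=0\}$ and the subspaces $\{v=w\alpha,\ \alpha\cdot u=1\}$, for $0\ne\alpha\in\{0,1\}^k$. It is connected and has $2^k$ sheets.

The nonsingular points of $Z$ in $\Lambda$ form the complement of the hyperplanes $\alpha\cdot u=1$. Let $r_k$ be the number of regions of this complement. Each region for $k-1$ contains a point with distinct subset sums. The line above that point is cut at $2^{k-1}$ distinct places. Hence $r_k\ge2^{k-1}r_{k-1}$, and $r_k\ge2^{k(k-1)/2}$. No list of length $n^{O(n)}$ can meet all these regions.

In the example of [10, Section 5], the original method also returned minimizers of maximal norm. Its authors asked whether this happens in every bounded component. It does.

**Proposition 5.3** *Let $2m>\deg p$, and let $C$ be a bounded connected component of $Z$. Among the finite limits, as $\lambda\downarrow0$, of the complex critical points of $p+\lambda\|x\|^{2m}$ there is a point of $C$ of maximal norm in $C$.*

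**Proof**
Let $x^*\in C$ have maximal norm, and take a compact neighborhood of $C$ that meets $Z$ only in $C$. For $\lambda<0$, let $x_\lambda$ minimize $p+\lambda\|x\|^{2m}$ on this neighborhood. From
$$p^*+\lambda\|x_\lambda\|^{2m}\le p(x_\lambda)+\lambda\|x_\lambda\|^{2m}\le p^*+\lambda\|x^*\|^{2m}$$
we get $\|x_\lambda\|\ge\|x^*\|$, and $p(x_\lambda)\to p^*$ as $\lambda\uparrow0$. So $x_\lambda$ is eventually an interior critical point, and every accumulation point is a point of $C$ of maximal norm.

The critical points are given by finitely many Puiseux series in $\lambda$. Such an accumulation point is the constant term of one of them having no negative powers. That series has the same limit as $\lambda\downarrow0$. □

## 6 Conclusions

With some of the variables treated as parameters, the perturbation method of [10] reaches every sheet of the set of minimizers. For every nonconstant integer polynomial that has a minimum, it yields nonsingular minimizers on all irreducible components, together with the dimensions and degrees of these components. The algorithm is deterministic, and the exponent in its bit complexity is linear in the number of variables. We have not tried to optimize the constant in that exponent.

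Two questions remain. The barrier has degree $O(nd)$, which costs a factor $n^{O(n)}$, and we do not know whether this factor can be removed. Also, the list may contain several points of one sheet, and we do not know how to recognize this within the same bound.
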